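# SURROGATE DUALITY AND THE SIZE OF ENUMERATION TREES FOR RANDOM 0–1 PROGRAMS

Claude

*Autonomous unpublished manuscript*

## 1. *Introduction*

Greenberg and Pierskalla [15] identified the surrogate dual of a program with the second quasi-conjugate of its perturbation function, the Lagrangian dual being the second conjugate. Their inequality $f\ge f^{**}\ge f^{\vee\vee}$ says that the surrogate bound is never the weaker one. It does not say what the improvement is worth. Glover [12] introduced surrogate constraints to shorten the enumeration of 0–1 programs, so the natural measure is the amount of enumeration they save.

We determine this saving for random programs with $n$ binary variables and a fixed number $m$ of constraints. The columns are drawn independently from a density with exponential tails and a mild continuity property, and every constraint is binding in the limit. The exact assumptions, (A1)–(A3) of section 4, admit uniform and Gaussian data. Branching is on single variables. At each node the constraints may be replaced by any $k$ surrogate constraints, where $0\le k\le m$ and $k=0$ stands for the Lagrangian bound. We prove that, with probability tending to one,

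$$\text{the smallest tree that proves optimality has } n^{\,m-k+o(1)} \text{ leaves.}$$

Thus each surrogate constraint saves a factor $n^{1+o(1)}$. The exponent is attained by a single choice of surrogate multipliers, made at the root and used together with linear programming bounds. It cannot be lowered by using all multipliers at once, adding all cuts valid for their surrogate relaxations, and repeating this for $\ln n/(\ln\ln n)^5$ rounds at every leaf. We also find the value of a partial search: for $0<s<m-k$, the best tree with at most $n^s$ leaves closes the fraction $((k+s)/m)^2+o(1)$ of the Lagrangian duality gap. Throughout we count leaves, and not the work done at a leaf.

Duals with several surrogate constraints go back to [14] and [13]. Computational studies of surrogate duals include [9, 17, 19]. For random programs, Lueker [18] and Dyer and Frieze [10] bounded the Lagrangian gap by $O(\ln^2n/n)$. Dey, Dubey and Molinaro [7] deduced that linear programming bounds give trees of polynomial size, and [4, 5, 8] treat other distributions and decomposition methods. These are upper bounds on tree size, with exponents that are not identified exactly, so they cannot separate the two duals. Closures under surrogate cuts are studied in the worst case in [3, 6].

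Section 2 contains the definitions and a counting theorem for the cube. Section 3 proves the main tool: for a random matrix, points of entropy somewhat above $k\ln n$ survive repeated cuts derived from $k$ constraints. Section 4 applies this to enumeration trees.

## 2. *Definitions and elementary properties*

We consider the program

$$z^*=\max\{cx \mid Ax\le b,\ x\in\{0,1\}^n\},$$

where $A$ has $m$ rows. A maximum over the empty set is $-\infty$. A *face* is a subset of the cube $[0,1]^n$ obtained by fixing some variables at 0 or 1, and a *vertex* is a 0–1 point. We write $\ell=\ln n$, and $|\cdot|$ for the Euclidean norm.

**Definition:** The *Lagrangian bound* of a face $F$, and its *$k$-surrogate bound* for $k\ge1$, are

$$S_0(F)=\inf_{\lambda\ge0}\ \max_{x\in F}\ \{cx+\lambda(b-Ax)\},$$

$$S_k(F)=\min_{\Lambda\ge0}\ \max\{cx\mid x\text{ a vertex of }F,\ \Lambda(b-Ax)\ge0\},$$

where $\Lambda$ is a $k\times m$ matrix. Thus $S_0(F)$ is the value of the linear relaxation on $F$. Let $\operatorname{tree}_k(z)$ be the least number of leaves in a tree that branches on single variables and has $S_k(F)\le z$ at every leaf $F$.

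The second quasi-conjugate examines a set through one linear form at a time. The following operation examines it through $k$ forms at a time and then convexifies.

**Definition:** The *$k$-surrogate closure* of a convex set $P\subset[0,1]^n$ is

$$\mathcal C_kP=P\cap\bigcap_W\operatorname{conv}\{x\in\{0,1\}^n\mid Wx\in WP\},$$

where $W$ ranges over all real $k\times n$ matrices. We set $\mathcal C_0P=P$. Put

$$R=\lceil \ell/(\ln\ell)^5\rceil,\qquad P_z=\{x\in[0,1]^n\mid Ax\le b,\ cx>z\}.$$

Let $\operatorname{cover}_k(z)$ be the least number of faces $F$ that together contain every vertex and each satisfy $\mathcal C_k^R(P_z\cap F)=\emptyset$. Here $\mathcal C_k^R$ is the $R$-fold iterate.

**Note:** Take any $k$ inequalities valid for $P$. Every inequality valid for their 0–1 solutions holds on $\mathcal C_kP$. Hence $\mathcal C_k$ imposes the $k$-aggregation cuts of [3] and the $k$-dimensional knapsack cuts of [6]. For $k=1$ these include the Chvátal–Gomory cuts and the lifted cover inequalities. Since $P_z$ contains the objective constraint in its description, that constraint may be aggregated too.

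**Theorem 1:** These quantities have the following properties.

(i) $S_m(F)\le\dots\le S_1(F)\le S_0(F)$, and $\operatorname{tree}_m(z)=1$ for $z\ge z^*$.

(ii) $\mathcal C_k$ preserves inclusion and commutes with complementing a variable. If $P$ lies in a face $F$, only the vertices of $F$ are needed to define $\mathcal C_kP$.

(iii) $\operatorname{cover}_k(z)$ is nonincreasing in $z$, and $\operatorname{cover}_k(z)\le\operatorname{tree}_k(z)$.

*Proof:* Part (i) follows by appending zero rows to $\Lambda$, by weak duality, and by taking $\Lambda$ to be the identity. Part (ii) follows from the definition and from $F\cap\operatorname{conv}X=\operatorname{conv}(F\cap X)$, valid for any set $X$ of vertices. It gives the first assertion of (iii).

For the second, let $S_k(F)\le z$. If $k=0$, then $P_z\cap F$ is empty. Otherwise take $W=\Lambda A$ with $\Lambda$ optimal. This shows $cx\le z$ on $\mathcal C_k(P_z\cap F)$, so that set is empty. Q.E.D.

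The *entropy* of $q\in[0,1]^L$ is

$$H(q)=-\sum_j\big(q_j\ln q_j+(1-q_j)\ln(1-q_j)\big).$$

Let $\mathbb P_q$ be the product distribution on $\{0,1\}^L$ with mean $q$, and let $F(q)$ be the smallest face containing $q$. Let $\operatorname{logit}q$ have entries $\ln(q_j/(1-q_j))$ where $0<q_j<1$, and zero elsewhere. Then

$$\ln\mathbb P_q(y)+H(q)=(\operatorname{logit}q)(y-q)\qquad\text{for every vertex }y\text{ of }F(q).\tag{1}$$

The next theorem supplies many vertices that imitate $q$ in finitely many linear forms. We use the theorem of Hobby and Rice [16]: given $s$ integrable functions on an interval, some function with values $\pm1$ and at most $s$ sign changes is orthogonal to all of them.

**Theorem 2:** Let $V$ be an $s\times L$ matrix with columns of norm at most 1, where $L\ge2$. For every $q\in[0,1]^L$,

$$\mathbb P_q\{y\mid |V(y-q)|\le2s\}\ge\exp(-Cs\ln^2L),$$

where $C$ is an absolute constant.

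*Proof:* Let $Y$ be any random vertex with mean $q$, and let $Y'$ be an independent copy. Apply the Hobby–Rice theorem to the step function equal to $(Y_j-Y'_j)V_j$ on $[j-1,j)$, and move each sign change to the nearest integer. We obtain $\sigma\in\{\pm1\}^L$ with at most $s$ sign changes and

$$\Big|\sum_j\sigma_j(Y_j-Y'_j)V_j\Big|\le s.$$

Form $Z,Z'$ from $Y,Y'$ by exchanging the coordinates where $\sigma_j=-1$. The triple $(Z,Z',\sigma)$ determines $(Y,Y')$, and $\sigma$ has at most $2L^s$ possible values. Let $Y^+$ be $Z$ or $Z'$ according to a fair coin. Then $Y^+$ has mean $q$. Subadditivity and concavity of the Shannon entropy, and the parallelogram law, give

$$\operatorname{Ent}Y^+\ge\operatorname{Ent}Y-\tfrac12\ln(2L^s),\qquad 
\mathbb E|V(Y^+-q)|^2\le\tfrac12\mathbb E|V(Y-q)|^2+\tfrac14s^2.$$

Start from $\mathbb P_q$ and repeat this step $\lceil\log_2L\rceil$ times. The final vertex has second moment at most $s^2$ in the above sense. It therefore lies in the set $X$ of the theorem with probability at least $1/2$.

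Since its mean is $q$, its relative entropy with respect to $\mathbb P_q$ equals the total entropy lost, which is $O(s\ln^2L)$. That relative entropy is also at least $\frac12\ln(1/\mathbb P_q(X))-\ln2$. Q.E.D.

## 3. *Entropy and surrogate closures*

Fix integers $1\le k\le d$ and constants $M\ge1$ and $\varepsilon>0$. In this section $G$ is a $d\times L$ matrix with $L\le M\ell$. Its columns $g_j$ are independent, satisfy $|g_j|\le M$, and have densities bounded by $M$.

The letters $C$ and $\delta$ denote positive constants that depend only on the fixed data and may change from line to line. We take $n$ large. *With high probability* means with probability tending to one as $n\to\infty$. In this section the convergence is uniform in $L$ and in the densities.

Fix $\gamma\in(0,1/4)$ so small that the binary entropy of $\gamma$ is at most $\varepsilon/(2M)$. Call a coordinate of $q$ *central* if $\gamma\le q_j\le1-\gamma$. Then

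$$H(q)\ge\varepsilon\ell\quad\text{implies that $q$ has at least $\varepsilon\ell/2$ central coordinates.}\tag{2}$$

**Lemma 1:** With high probability, every index set $I$ of size at least $\varepsilon\ell/8$ has two properties.

(i) $\sum_{j\in I}(1-\cos\theta g_j)\ge\delta\ell\min(1,|\theta|^2)$ for all $\theta\in\mathbb R^d$ with $|\theta|\le n^2$.

(ii) For each $v\in\mathbb R^d$ there is $\Delta$, supported on $I$, with $G\Delta=v$ and $|\Delta|_\infty\le C|v|/\ell$.

*Proof:* Let $|\theta|\ge1/M$ and $0<\tau<1$. The probability that $\theta g_j$ is within $\tau$ of $2\pi\mathbb Z$ is at most $C\tau$. This happens for $\varepsilon\ell/16$ or more indices with probability at most $2^L(C\tau)^{\varepsilon\ell/16}$. For a small constant $\tau$ this is below $n^{-2d-1}$.

Take a union bound over a net of mesh $\tau/(2M)$ in $\{1/M\le|\theta|\le n^2\}$. For every $\theta$ in this range, at least $\varepsilon\ell/16$ indices of $I$ then have $\theta g_j$ at distance at least $\tau/2$ from $2\pi\mathbb Z$. This proves (i) in that range. For smaller $\theta$ we have $|\theta g_j|\le1$, and (i) follows by scaling from $|\theta|=1/M$.

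Letting $\theta\to0$ shows that the least eigenvalue of $G_IG_I^{\mathsf T}$ is at least $\delta\ell$. For (ii), take $\Delta=G_I^{\mathsf T}(G_IG_I^{\mathsf T})^{-1}v$. Q.E.D.

The letter $\Pi$ will denote an orthogonal projection of rank $k$ in $\mathbb R^d$. We fix a net of mesh $n^{-2}$ among these projections; it has $n^{O(1)}$ members. Define

$$\|v\|_\Pi=|n\Pi v+(v-\Pi v)|.$$

The unit ball of this norm has $k$ semi-axes of length $1/n$, and the others have length 1.

A *grid point* is a point of $[0,1]^L$ whose coordinates are multiples of $1/Q$, where $Q=2\lceil\ell\rceil^2$. There are $\exp(O(\ell\ln\ell))$ grid points. Let $q^{\rm in}$ be obtained by rounding each coordinate of $q$ to the grid toward $1/2$, and $q^{\rm out}$ by rounding away from $1/2$. Since $L/Q\to0$,

$$\mathbb P_{q^{\rm in}}(y)\ge\tfrac12\mathbb P_q(y),\qquad \mathbb P_q(y)\ge\tfrac12\mathbb P_{q^{\rm out}}(y)\qquad\text{for all }y.\tag{3}$$

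Either rounding changes $H(q)$ and $Gq$ by $o(1)$.

The next two theorems say that prescribing $k$ linear forms of $Gy$ to accuracy $1/n$ divides the number of available vertices by about $n^k$. It is essential that this holds for all choices of the forms at once. The first proof counts independent tuples, a device familiar from linear hashing (see [1]).

**Theorem 3:** There is a constant $C_1$ such that, with high probability,

$$\#\{y\mid \mathbb P_q(y)\ge e^{-h},\ |\Pi(Gy-v)|\le1/n\}\le\ell^{C_1}e^hn^{-k}$$

for all grid points $q$, all integers $h\ge(k+\varepsilon)\ell$, all $\Pi$ and all $v$.

*Proof:* We may assume $h\le L+k\ell$, since otherwise the bound exceeds $2^L$. Fix $q$, $h$ and a net projection $\Pi'$, and put $s=\lfloor\varepsilon\ell\rfloor$. At most $e^h$ vertices have $\mathbb P_q(y)\ge e^{-h}$. Let $N$ count the affinely independent tuples $(y^0,\dots,y^s)$ of such vertices with

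$$|\Pi'G(y^i-y^0)|\le3/n\qquad(1\le i\le s).$$

For a given tuple, the integer matrix of differences has a nonsingular $s\times s$ minor, whose determinant is at least 1 in absolute value. Condition on the columns of $G$ outside this minor. The $s$ projected differences then have joint density at most $C^s$. Hence $\mathbb EN\le e^{h(s+1)}(Cn^{-k})^s$.

Suppose the asserted bound fails for some $v$ and some $\Pi$ within $n^{-2}$ of $\Pi'$. The set being counted then has more than $2^{s+1}$ members. An affine space of dimension $i$ contains at most $2^i$ vertices, so choosing the tuple one point at a time gives

$$N\ge(\tfrac12\ell^{C_1}e^hn^{-k})^{s+1}.$$

By Markov's inequality this has probability at most $n^k(C\ell^{-C_1})^{s+1}$. For $C_1$ large, the sum over all $\exp(O(\ell\ln\ell))$ choices of $(q,h,\Pi')$ tends to zero. Q.E.D.

From now on let $E=(\ln\ell)^{9/2}$.

**Theorem 4:** With high probability the following holds for all $q\in[0,1]^L$ with $H(q)\ge(k+3\varepsilon)\ell$, all $\Pi$, and all $v$ with $|v-Gq|\le1$. At least $e^{H(q)-E}n^{-k}$ vertices $y$ satisfy

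$$\|Gy-v\|_\Pi\le1\qquad\text{and}\qquad\mathbb P_q(y)\ge e^{-H(q)-E}.$$

*Proof:* By (3) we may replace $q$ with $q^{\rm out}$. It is then enough to treat grid points with $H(q)\ge(k+3\varepsilon)\ell-1$ and $|v-Gq|\le2$, and to obtain $O((\ln\ell)^4)$ in place of $E$.

We divide the coordinates into three sets. The first supplies entropy, the second smooths the distribution of $Gy$, and the third provides independent trials. Put $T=\lceil(\ln\ell)^3\rceil$ and $s=\lfloor\varepsilon\ell/(4T)\rfloor$. By (2) we can choose, by a rule depending only on $q$, disjoint sets $I_1,I_2$ of $Ts$ central coordinates each. Let $I_0$ contain the other coordinates. Write $G_i$ and $q^i$ for the restrictions to $I_i$. Then $H(q^0)\ge(k+2\varepsilon)\ell$.

Let $X_i$ be the set of $y\in\{0,1\}^{I_i}$ with

$$|G_i(y-q^i)|\le4M(d+1),\qquad|\ln\mathbb P_{q^i}(y)+H(q^i)|\le4(d+1)\ln Q.$$

Apply Theorem 2 to the columns $\big(g_j/(2M),\ (\operatorname{logit}q)_j/(2\ln Q)\big)$. With (1) this gives

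$$\#X_i\ge\exp\big(H(q^i)-C\ln^2\ell\big).\tag{4}$$

*Smoothing.* Split $I_1$ into $T$ groups of size $s$. Given $y^1\in\{0,1\}^{I_1}$, form $Y^1$ by choosing one coordinate uniformly in each group and resampling it according to $q$. Let $Y^0$ be uniform on $X_0$. Fix a smooth probability density $\phi$ supported in the ball of radius $1/4$, and let $\zeta$ have density $n^k\phi(n\Pi w+w-\Pi w)$. Take $Y^0$, $Y^1$ and $\zeta$ independent. For fixed $G$, let $\nu$ be the density of

$$G_0(Y^0-q^0)+\zeta+G_1(Y^1-y^1).$$

Put $C_2=3+8M(d+1)$, and define

$$U=\{w\mid |w|\le C_2+M,\ \nu(w)<T^{-d}\}.$$

We claim that, when the conclusions of Lemma 1 and Theorem 3 hold and $y^1\in X_1$,

$$\operatorname{vol}U\le\exp(-\ln^2\ell).\tag{5}$$

Let $\nu_0$ be the density of $G_0(Y^0-q^0)+\zeta$. Apply Theorem 3 to $q^0$ extended by zeros, and use (4). We get $\int\nu_0^2\le\sup\nu_0\le\exp(C\ln^2\ell)$.

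The vector $G_1(Y^1-y^1)$ is a sum of $T$ independent steps of norm at most $M$. Each step is zero with probability at least $\gamma$. For each $j$ in its group, it equals $(1-2y^1_j)g_j$ with probability at least $\gamma/s$. Comparing two independent copies, we see that the characteristic function of the step has squared modulus at most

$$1-\frac{2\gamma^2}{s}\sum_{j\text{ in the group}}(1-\cos\theta g_j).$$

By Lemma 1(i), the characteristic function $\chi$ of the sum satisfies

$$|\chi(\theta)|\le\exp\big(-\delta T\min(1,|\theta|^2)\big)\qquad(|\theta|\le n^2).\tag{6}$$

The mean of the sum is $G_1(q^1-y^1)/s=o(1)$, and its covariance is $O(T)$. For small $\theta$, the second order expansion of $\ln\chi(\theta)$ has error $O(T|\theta|^3)$.

Let $\hat\nu$ be the characteristic function of $\nu$, and let $|w|\le C_2+M$. Since $\nu_0$ is supported in a ball of constant radius, the number $\hat\nu(\theta)e^{-i\theta w}$ has argument $o(1)$ for $|\theta|\le T^{-2/5}$. Its modulus is at least $\delta$ for $|\theta|\le T^{-1/2}$. With (6) this yields

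$$\nu_1(w):=(2\pi)^{-d}\int_{|\theta|\le1}\hat\nu(\theta)e^{-i\theta w}\,d\theta\ \ge\ \delta T^{-d/2}-Ce^{-\delta T^{1/5}}\ \ge\ 2T^{-d}.$$

Since $\phi$ is smooth, the frequencies $|\theta|>n^2$ contribute $O(1/n)$ to $\int|\hat\nu|^2$. By (6) and Plancherel's theorem,

$$\int(\nu-\nu_1)^2\le e^{-2\delta T}\int\nu_0^2+O(1/n)\le e^{-\delta T}.$$

Hence $\operatorname{vol}U\le T^{2d}e^{-\delta T}$, which proves (5).

*Trials.* Fix a net of mesh $n^{-2}$ in the ball of radius $C_2$. Consider a choice of $q$, a net projection, vertices $y^1,y^2$ on $I_1,I_2$, and a net point $w$. The set $U$ does not depend on the columns in $I_2$. Condition on the other columns. If (5) holds, then

$$\Pr\{w-(1-2y^2_j)g_j\in U\text{ for all }j\in I_2\}\le\big(M\exp(-\ln^2\ell)\big)^{\varepsilon\ell/8}.$$

There are only $\exp(O(\ell\ln\ell))$ choices. So, with high probability, every choice that satisfies (5) admits $j\in I_2$ with

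$$\nu\big(w-(1-2y^2_j)g_j\big)\ge T^{-d}.\tag{7}$$

*Counting.* Given $q$, $\Pi$, $v$ and a pair $(y^1,y^2)\in X_1\times X_2$, put

$$w=v-Gq-G_1(y^1-q^1)-G_2(y^2-q^2).$$

Then $|w|\le C_2$. Apply (7) to the members of the nets nearest to $w$ and $\Pi$. Let $\tilde y^2$ be $y^2$ with coordinate $j$ complemented.

The density of $\zeta$ is at most $Cn^k$. Hence, for some value $\tilde y^1$ of $Y^1$, at least $\delta T^{-d}n^{-k}\#X_0$ points $y^0\in X_0$ give a vertex $y=(y^0,\tilde y^1,\tilde y^2)$ with

$$\|Gy-v\|_\Pi\le\tfrac14+O(1/n)\le1.$$

At most $T+1$ coordinates were changed, all of them central. Therefore $\ln\mathbb P_q(y)\ge-H(q)-CT$, and each $y$ arises from at most $(L+1)^{T+1}$ pairs. Summing over the pairs and using (4), we find at least $\exp(H(q)-CT\ln\ell)\,n^{-k}$ distinct vertices. Q.E.D.

We now reach the main tool. Dyer, Füredi and McDiarmid [11] found that entropy governs the convex hull of a random sample of vertices. In our setting the vertices are selected by constraints that are chosen after $G$ is known, and the selection is repeated.

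**Theorem 5:** With high probability, every $p\in[0,1]^L$ with $H(p)\ge(k+4\varepsilon)\ell$ satisfies

$$p\in\mathcal C_k^R\,\{x\in F(p)\mid |G(x-p)|\le\ell/n\}.$$

*Proof:* Assume the conclusions of Lemma 1 and Theorems 3 and 4. For $0\le i\le R$ define the convex set

$$K_i=\{x\in F(p)\mid H(x)\ge H(p)-4iE,\ |G(x-p)|\le2i/n\}.$$

We have $p\in K_0$, $2R\le\ell$ and $RE=o(\ell)$. It therefore suffices to prove $K_i\subset\mathcal C_kK_{i+1}$ for $i<R$.

Let $x\in K_i$, so that $x\in K_{i+1}$ as well. Suppose $x\notin\mathcal C_kK_{i+1}$. By separation, there are a $k\times L$ matrix $W$ and a vector $w$ such that

$$wy\le wx-1\qquad\text{for every vertex $y$ with }Wy\in WK_{i+1}.\tag{8}$$

We shall construct a vertex that violates (8).

*(a) Choice of a distribution.* For $\tau>0$ let $q$ maximize $wq+\tau H(q)$ subject to $q\in F(x)$ and $Gq=Gx$. The maximizer is unique and continuous in $\tau$. It satisfies $F(q)=F(x)$, because entropy has infinite slope at the boundary. Thus, on the free coordinates of $F(x)$,

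$$w=\tau\operatorname{logit}q+\mu G\qquad\text{for some }\mu\in\mathbb R^d.\tag{9}$$

Optimality gives $wq\ge wx+\tau(H(x)-H(q))$. In particular, $H(q)>H(x)-E$ for large $\tau$.

Take $\tau=1/(2L+2E)$ if this gives $H(q)\ge H(x)-E$. Otherwise choose $\tau$ so that $H(q)=H(x)-E$. In both cases

$$H(q)\ge H(x)-E\ge(k+3\varepsilon)\ell,\qquad wq-\tau E\ge wx-\tfrac12.\tag{10}$$

*(b) Choice of a projection.* Let $I$ be the set of central coordinates of $q$. For a coordinate vector $e$ of $\mathbb R^d$ and a set $Z\subset I$ of size at most $\sqrt\ell$, consider

$$\{W\Delta\mid\Delta\text{ is supported on }I\setminus Z,\ G\Delta=e,\ |\Delta|_\infty\le C/\ell\}\subset\mathbb R^k.$$

For fixed $e$, any $k+1$ of these convex sets meet, by (2) and Lemma 1(ii). By Helly's theorem they all contain a common point $\Gamma e$. Extend $\Gamma$ to a linear map $\mathbb R^d\to\mathbb R^k$, and choose $\Pi$ of rank $k$ with $\ker\Pi\subset\ker\Gamma$.

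By linearity, for each $v\in\ker\Pi$ and each such $Z$ there is $\Delta$, supported on $I\setminus Z$, with

$$G\Delta=v,\qquad W\Delta=0,\qquad|\Delta|_\infty\le C|v|/\ell.\tag{11}$$

*(c) Choice of a vertex.* Let $v_0$ maximize $\mu v$ over $\|v\|_\Pi\le1$. Apply Theorem 4 with the target $Gq+v_0$. By (1), it gives a set $X$ of at least $e^{H(q)-E}n^{-k}$ vertices of $F(x)$, each satisfying

$$\|G(y-q)\|_\Pi\le2,\qquad\mu G(y-q)\ge0,\qquad(\operatorname{logit}q)(y-q)\ge-E.\tag{12}$$

By (9) and (10), every $y\in X$ has $wy\ge wx-\frac12$.

Let $V$ be the matrix formed by the rows of $W$, the rows of $G$, and $\operatorname{logit}q$. For $\theta\in\mathbb R^{k+d+1}$, let $q_\theta\in F(x)$ have logits $\theta V$ on the free coordinates. For each vertex $y$ of $F(x)$, the minimax theorem gives

$$\max\{H(x')\mid x'\in F(x),\ Vx'=Vy\}=\inf_\theta\ \big(-\ln\mathbb P_{q_\theta}(y)\big).\tag{13}$$

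The rounding $q_\theta^{\rm in}$ is determined by the position of $\theta$ relative to at most $LQ$ hyperplanes in a space of fixed dimension. It therefore takes at most $\ell^C$ values. By (3) and Theorem 3, the value (13) is below $H(q)-2E$ for at most $\ell^Ce^{H(q)-2E}n^{-k}$ members of $X$.

This number is less than $\#X$. So there are $y\in X$ and $x'\in F(x)$ with

$$Vx'=Vy,\qquad H(x')\ge H(q)-2E.$$

*(d) Correction.* Since $\operatorname{logit}q$ is a row of $V$, the relative entropy of $\mathbb P_{x'}$ with respect to $\mathbb P_q$ is

$$H(q)-H(x')-(\operatorname{logit}q)(y-q)\le3E.$$

Pinsker's inequality in each coordinate gives $2|x'-q|^2\le3E$. Thus $Z=\{j\in I\mid|x'_j-q_j|>\gamma/2\}$ has at most $\sqrt\ell$ members.

Apply (11) to $v=\Pi G(y-q)-G(y-q)$, which has norm at most 2, and put $x''=x'+\Delta$. The coordinates that move lie in $[\gamma/2,1-\gamma/2]$, and each moves by $O(1/\ell)$. Hence $x''\in F(x)$ and

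$$H(x'')\ge H(x')-C\ge H(x)-4E.$$

Moreover $G(x''-x)=\Pi G(y-q)$, which has norm at most $2/n$ by (12). So $x''\in K_{i+1}$. Since $Wx''=Wy$ and $wy\ge wx-\frac12$, this contradicts (8). Q.E.D.

## 4. *Surrogate duality in random programs*

Fix $m\ge1$. Let the *items* $(c_j,a_j)\in\mathbb R^{1+m}$ be independent with a common density $f$. The $a_j$ are the columns of $A$, and $b=n\beta$. We make three assumptions.

**(A1)** $f(c,a)\le M_0\exp(-|(c,a)|/M_0)$ for some constant $M_0$.

**(A2)** There is $\bar\lambda\in\mathbb R^m$, with all coordinates positive, such that $\mathbb E[a_1\mathbf 1\{c_1>\bar\lambda a_1\}]=\beta$.

**(A3)** $f$ is continuous at $(\bar\lambda a,a)$ for almost every $a$, and $\rho=2\int f(\bar\lambda a,a)\,da>0$.

Assumption (A2) says that every constraint has a positive multiplier in the limiting linear program. Constants may now depend on $f$ and $\beta$.

**Example:** The assumptions hold for independent uniform entries in $[0,1]$ when $\beta_1=\dots=\beta_m\in(0,1/2)$. Here $\bar\lambda$ has equal coordinates and is found by the intermediate value theorem. They hold for independent standard normal entries when all $\beta_i<0$ and $|\beta|<(2\pi)^{-1/2}$, since (A2) then reads $\beta=-\bar\lambda/\sqrt{2\pi(1+|\bar\lambda|^2)}$.

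Let $z_0$ be the Lagrangian bound of the whole cube, and let

$$\Phi(\lambda)=\lambda b+\sum_j(c_j-\lambda a_j)^+$$

be the dual function. For $\alpha>0$ put

$$t_\alpha=\frac{3\alpha^2\ell^2}{\pi^2\rho\,n},\qquad z_\alpha=z_0-t_\alpha.$$

We first locate the optimal multiplier. Put $p_0=\frac12\Pr\{c_1>\bar\lambda a_1\}$, which is positive by (A3).

**Lemma 2:** Let $\Omega_\kappa$ be the event that $\Phi$ has a minimizer $\lambda^*$ over $\mathbb R^m$ with the following properties, where $r_j=|c_j-\lambda^*a_j|$.

(i) $|\lambda^*-\bar\lambda|\le\kappa/\sqrt n$.

(ii) The set $B=\{j\mid r_j=0\}$ indexes exactly $m$ linearly independent columns. The vector $u=b-\sum_{c_j>\lambda^*a_j}a_j$ satisfies $|u|\le\sum_{j\in B}|a_j|$.

(iii) At least $p_0n$ items have $c_j-\lambda^*a_j>n^{-1/2}$.

(iv) $|a_j|\le\ell^2$ for all $j$, and $\#\{j\mid r_j\le h\}\le\ell^2nh$ for all $h\ge1/n$.

Then $\liminf_n\Pr\Omega_\kappa\to1$ as $\kappa\to\infty$.

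*Proof:* Put $e_j=c_j-\bar\lambda a_j$ and $s_j=va_j/\sqrt n$. Then

$$\Phi(\bar\lambda+v/\sqrt n)-\Phi(\bar\lambda)=v\cdot n^{-1/2}\sum_j\big(\beta-a_j\mathbf 1\{e_j>0\}\big)+\sum_j\big((e_j-s_j)^+-e_j^++s_j\mathbf 1\{e_j>0\}\big).$$

By (A2), the coefficient of $v$ is bounded in probability. A term of the last sum equals $|s_j-e_j|$ when $e_j$ lies between $0$ and $s_j$, and it vanishes otherwise. By dominated convergence, the mean of that sum tends to the positive definite form $\frac12\int(va)^2f(\bar\lambda a,a)\,da$. Its variance is $O(n^{-1/2})$.

Convex functions that converge pointwise in probability converge uniformly in probability on compact sets [20]. So, with limiting probability near one for large $\kappa$, the displayed difference is positive on $|v|=\kappa$. Then minimizers exist, and all of them satisfy (i).

Take an extreme point of the set of minimizers. It lies on $m$ independent hyperplanes $c_j=\lambda a_j$, and almost surely on no others. The condition $0\in\partial\Phi(\lambda^*)$ says that $u\in A_B[0,1]^m$. This gives (ii).

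The bound on $|a_j|$ follows from (A1). For the other assertions, fix a set $B$ of $m$ indices and condition on its items. They determine a multiplier $\lambda_B$ by $c_j=\lambda_Ba_j$ for $j\in B$. If $\lambda_B$ satisfies (i), then (iii) fails for $\lambda_B$ with probability at most $e^{-\delta n}$.

Each item outside $B$ has $|c_j-\lambda_Ba_j|\le h$ with probability at most $Ch$. For $h\ge1/n$, the number of such items exceeds $\ell^2nh/4$ with probability at most $(C/\ell^2)^{\ell^2/4}$. A union bound over $B$ and over $h=2^i/n\le2$ completes the proof. Q.E.D.

On $\Omega_\kappa$, for large $n$, we have $\lambda^*\ge\bar\lambda/2$ and $z_0=\Phi(\lambda^*)$. We complement the variables that the Lagrangian solution sets to one. If $c_j>\lambda^*a_j$, put $y_j=1-x_j$ and $\hat a_j=-a_j$. Otherwise put $y_j=x_j$ and $\hat a_j=a_j$. Let $\hat A$ have columns $\hat a_j$. Then

$$b-Ax=v(y):=u-\hat Ay,\qquad z_0-cx=ry+\lambda^*v(y).\tag{14}$$

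The multiplier $\lambda^*$ depends on all the items. The next lemma lets us treat it as fixed. Call an item outside $B$ *near* if $r_j\le n^{-1/2}$, and let $\mathcal N$ be the collection of near items. For a fixed $\lambda$, let $\mathbb E_\lambda$ denote expectation when $\mathcal N$ is formed in the same way from $\lambda$ and $n-m$ independent items. Let $\omega$ be the finite measure on pairs $(A_B,u)$ with density

$$\mathbf 1\Big\{|u|\le\sum_{j\in B}|a_j|\Big\}\,\exp\Big(-\sum_{j\in B}|a_j|/(2M_0)\Big).$$

**Lemma 3:** There is a constant $C_\kappa$ such that, for every measurable $\Psi\ge0$,

$$\mathbb E\big[\mathbf 1_{\Omega_\kappa}\Psi(\lambda^*,\mathcal N,A_B,u)\big]\le C_\kappa\sup_{|\lambda-\bar\lambda|\le\kappa/\sqrt n}\ \mathbb E_\lambda\int\Psi(\lambda,\mathcal N,\cdot,\cdot)\,d\omega.$$

*Proof:* We use a theorem of Bobkov and Chistyakov [2]. It implies that a sum of $N$ independent vectors in $\mathbb R^m$, each with density at most $D$, has density at most $D(e/N)^{m/2}$.

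Fix $B$, and define $\mathcal N$ and $u$ from $\lambda_B$. Condition on the items in $B$, on the near items and their indices, and on the set of indices with $c_j-\lambda_Ba_j>n^{-1/2}$. We need only consider outcomes that satisfy (i) and (iii) of Lemma 2. The columns in the last set are then independent with bounded densities, and there are at least $p_0n$ of them. So $u$ has conditional density at most $Cn^{-m/2}$.

The joint density of $(\lambda_B,A_B)$ is

$$|\det A_B|\prod_{j\in B}f(\lambda a_j,a_j)\le C\exp\Big(-\sum_{j\in B}|a_j|/(2M_0)\Big).$$

Given this pair, $\mathcal N$ has the distribution defining $\mathbb E_{\lambda_B}$. Integrate over $u$ subject to (ii), over $A_B$, and over a ball of multipliers of volume $C\kappa^mn^{-m/2}$. Summing over at most $n^m$ sets $B$ gives the result. Q.E.D.

Suppose a property of $(\lambda,\mathcal N)$ holds with high probability along every deterministic sequence $\lambda\to\bar\lambda$. By Lemmas 2 and 3, it holds with high probability at $\lambda^*$. The same lemmas give $|u|\le\sqrt\ell$ with high probability.

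Put $\xi_j=\rho nr_j/\ell$. For fixed $\lambda$, the density of $(\xi_j,\hat a_j)$ at $(\xi,a)$ is

$$\frac{\ell}{\rho n}\big(f(\lambda a-r,a)+f(-\lambda a+r,-a)\big),\qquad r=\frac{\xi\ell}{\rho n}.\tag{15}$$

The bracket is at most $2M_0e^{-|a|/M_0}$. As $n\to\infty$ and $\lambda\to\bar\lambda$, it converges almost everywhere to $\rho\bar f(a)$, where $\bar f$ is an even probability density.

Let $\varphi$ be measurable with $|\varphi(\xi,a)|\le Ce^{-\xi/C}$. Dominated convergence for the mean, and a variance of order $1/\ell$, give

$$\frac1\ell\sum_{j\text{ near}}\varphi(\xi_j,\hat a_j)\ \longrightarrow\ \int_0^\infty\!\!\int\varphi(\xi,a)\bar f(a)\,da\,d\xi\qquad\text{in probability.}\tag{16}$$

By the preceding remark, (16) also holds at $\lambda^*$. We shall use it with the integrals

$$\int_0^\infty\ln(1+e^{-\tau\xi})\,d\xi=\frac\alpha2,\qquad\int_0^\infty\frac{\xi\,d\xi}{1+e^{\tau\xi}}=\frac{3\alpha^2}{\pi^2},\qquad\text{where }\tau=\frac{\pi^2}{6\alpha}.\tag{17}$$

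We can now construct a small tree. As in [4, 7], nodes are charged to vertices of small reduced cost. To obtain the exact exponent we must also control the depth to which each such vertex is followed.

**Theorem 6:** Assume (A1)–(A3), and fix $\alpha,\eta>0$. With high probability:

(i) if $\alpha<m$, then $z^*\le z_\alpha$;

(ii) if $0\le k<m$, then $\operatorname{tree}_k(z)\le1+n^{\alpha-k+\eta}$ for all $z\ge\max(z^*,z_\alpha)$.

*Proof:* Put $t=t_\alpha$, and let $\mathcal Y$ be the set of vertices with $ry\le t$. They are supported on $B$ and the near items. With $\tau$ as in (17), formula (16) gives

$$\#\mathcal Y\le2^me^{\alpha\ell/2}\prod_{j\text{ near}}(1+e^{-\tau\xi_j})=n^{\alpha+o(1)}.$$

By Lemma 2, $|v(y)|\le\ell^7$ for all $y\in\mathcal Y$.

Let $\psi\ge0$ be a function on $\mathbb R^m$, which may depend on $n$ and on the multiplier. Apply Lemma 3 to $\sum_{y\in\mathcal Y}\psi(u-\hat Ay)$, restricted to the event that the bound on $\#\mathcal Y$ holds, and integrate first over $u$. By Markov's inequality, with high probability,

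$$\sum_{y\in\mathcal Y}\psi(v(y))\le n^{\alpha+o(1)}\sup_\lambda\int\psi,\tag{18}$$

where the supremum is over a fixed small neighborhood of $\bar\lambda$.

For $k\ge1$, divide the constraints into $k$ nonempty blocks, as in [14]. Let row $i$ of $\Lambda$ equal $\lambda^*$ on block $i$ and zero elsewhere. These rows are orthogonal, have norms bounded below, and sum to $\lambda^*$.

Call $y\in\mathcal Y$ *critical* if $\Lambda v(y)\in[0,t]^k$. For $k=0$, call all of $\mathcal Y$ critical. For $k\ge1$, (14) shows that every vertex with $\Lambda v(y)\ge0$ and $cx>z_\alpha$ is critical.

For (i), take $k=m$ and let $\psi$ be the indicator of $\Lambda v\in[0,t]^m$. The right side of (18) is $n^{\alpha-m+o(1)}<1$. There are thus no critical vertices, and $z^*\le z_\alpha$.

For (ii), branch on the variables in order of increasing $r_j$. Stop at a face $F$ when $S_0(F)\le z$. If $k\ge1$, stop also when the surrogate relaxation given by $\Lambda$ has value at most $z$ on $F$. Every face of depth $n$ is stopped, because $z\ge z^*$. Every leaf has $S_k(F)\le z$.

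Each internal node contains a critical vertex. For $k=0$ this follows by evaluating the Lagrangian at $\lambda^*$. Let $F$ be an internal node of depth $i$, let $y$ be a critical vertex in it, and put $v=v(y)$. We claim that

$$i<\min(n,\ \ell^{12}/|v|).\tag{19}$$

Suppose instead that $n>i\ge\ell^{12}/|v|$. Put $h=t\ell^7/|v|\ge t$. By Lemma 2(iv), at most $C\ell^{11}/|v|\le i$ variables have $r_j\le h$. Every free variable of $F$ therefore satisfies

$$r_j>h\ge\max(t,\ t|a_j|/|v|).$$

In particular, $y$ vanishes on the free variables. The multiplier $\lambda'=\lambda^*-tv/|v|^2$ is nonnegative, since $t/|v|\le tn/\ell^{12}\to0$. By (14), its Lagrangian at any $y'\in F$ equals

$$z_0-ry-t-\sum_{j\text{ free}}y'_j\Big(r_j-t\,\frac{v\hat a_j}{|v|^2}\Big)\le z_0-t.$$

So $S_0(F)\le z$, a contradiction. This proves (19).

Now take

$$\psi(v)=\min(n,\ell^{12}/|v|)\,\mathbf 1\{|v|\le\ell^7,\ \Lambda v\in[0,t]^k\}.$$

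A vertex lies in at most one node of each depth. By (19), the number of internal nodes is at most $2\sum_{y\in\mathcal Y}\psi(v(y))$. Since $m-k\ge1$,

$$\int\psi\le Ct^k\int_{w\in\mathbb R^{m-k},\ |w|\le\ell^7}\min(n,\ell^{12}/|w|)\,dw=n^{-k+o(1)}.$$

Part (ii) now follows from (18). Q.E.D.

The matching lower bound comes from Theorem 5. A face that holds many vertices of small reduced cost also holds their barycenter, and the barycenter has high entropy.

**Theorem 7:** Assume (A1)–(A3). Fix $0\le k\le m$, $\alpha>k$ and $\eta>0$. With high probability,

$$\operatorname{cover}_k(z_\alpha)\ge n^{\alpha-k-\eta}.$$

*Proof:* We may assume $\eta<\alpha-k$. Put $\varepsilon=\eta/8$, $\alpha'=\alpha-\varepsilon$ and $\tau=\pi^2/(6\alpha')$. For a large constant $K$, let

$$J=\{j\notin B\mid\xi_j\le K,\ |a_j|\le K\}.$$

Let $G$ be the matrix with columns $(\xi_j,\hat a_j)\in\mathbb R^{m+1}$ for $j\in J$. By (16), $\#J\le2K\ell$ with high probability.

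For a fixed multiplier, and conditionally on $J$, these columns are independent and bounded. By (15) they have bounded densities. Hence the conclusions of Lemma 1 and, for $k\ge1$, of Theorem 5 hold for $G$ with high probability. By Lemma 3 this remains true at $\lambda^*$. We identify $[0,1]^J$ with the face on which $y_j=0$ for $j\notin J$.

Put $q_j=1/(1+e^{\tau\xi_j})$ for $j\in J$. The entropy of this coordinate is $\ln(1+e^{-\tau\xi_j})+\tau\xi_jq_j$. Apply (16) and (17), and recall that $\bar f$ is even. If $K$ is large enough, then with high probability

$$H(q)\ge(\alpha-2\varepsilon)\ell,\qquad \xi q\le(3\alpha'^2/\pi^2+o(1))\ell,\qquad|\hat Aq|=o(\ell).$$

Let $X$ be the set of $y\in\{0,1\}^J$ with $|G(y-q)|\le\ell^{2/3}$. Chebyshev's inequality gives $\mathbb P_q(X)\ge1/2$. By (1), each member of $X$ has probability at most $\exp(-H(q)+\tau\ell^{2/3})$. Thus $\#X\ge n^{\alpha-3\varepsilon}$.

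Consider any covering of the vertices by fewer than $n^{\alpha-k-\eta}$ faces. One face $F$ contains at least $n^{k+5\varepsilon}$ members of $X$. Their barycenter $p'$ lies in $F$. Subadditivity of entropy gives the first of the estimates

$$H(p')\ge(k+5\varepsilon)\ell,\qquad\xi p'\le(3\alpha'^2/\pi^2+o(1))\ell,\qquad|u-\hat Ap'|=o(\ell),$$

and the other two follow from the definition of $X$ and from $|u|\le\sqrt\ell$.

By (2) and Lemma 1(ii), we can move each central coordinate of $p'$ by $o(1)$ to reach a point $p$ with

$$F(p)=F(p')\subset F,\qquad\xi p=\xi p',\qquad v(p)=(\ell/n,\dots,\ell/n).$$

The entropy changes by $o(\ell)$, so $H(p)\ge(k+4\varepsilon)\ell$.

Let $y\in F(p)$ satisfy $|G(y-p)|\le\ell/n$. Then $v(y)\in[0,2\ell/n]^m$, and

$$ry+\lambda^*v(y)\le(1+o(1))\,t_{\alpha'}<t_\alpha.$$

By (14), all such points belong to $P_{z_\alpha}\cap F$. This set therefore contains $p$, which settles the case $k=0$. For $k\ge1$, Theorems 1(ii) and 5 give $p\in\mathcal C_k^R(P_{z_\alpha}\cap F)$. In either case $F$ fails the condition in the definition of $\operatorname{cover}_k(z_\alpha)$. Q.E.D.

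**Theorem 8:** Assume (A1)–(A3), with $m$ fixed, and let $0\le k\le m$. As $n\to\infty$,

$$\frac{\ln\operatorname{tree}_k(z^*)}{\ln n}\to m-k\qquad\text{and}\qquad\frac{\ln\operatorname{cover}_k(z^*)}{\ln n}\to m-k$$

in probability. If $z^*$ is replaced by $z_\alpha$, for a fixed $\alpha\in(0,m)$, both ratios tend in probability to $\max(\alpha-k,0)$.

*Proof:* For $\alpha>m$, Theorem 7 gives $\operatorname{cover}_m(z_\alpha)>1$. By Theorem 1, this forces $z^*>z_\alpha$. Together with Theorem 6(i), this shows that for each $\eta\in(0,1)$, with high probability,

$$z_{m+\eta}<z^*\le z_{m-\eta}.\tag{20}$$

If $k=m$, all the quantities in the theorem equal 1 by Theorem 1 and (20). If $k<m$, Theorems 1(iii), 6 and 7 give

$$n^{m-k-2\eta}\le\operatorname{cover}_k(z_{m-\eta})\le\operatorname{cover}_k(z^*)\le\operatorname{tree}_k(z^*)\le1+n^{m-k+2\eta}.$$

Since $\eta$ is arbitrary, the first assertion follows. For $\alpha<m$ we have $z_\alpha\ge z^*$ with high probability, and the same three theorems give the second assertion. Q.E.D.

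**Corollary 8.1:** Under the same assumptions, fix $0<s<m-k$. Let $z(s)$ be the least $z$ with $\operatorname{tree}_k(z)\le n^s$. Then

$$\frac{z_0-z(s)}{z_0-z^*}\to\Big(\frac{k+s}{m}\Big)^2\qquad\text{in probability.}$$

The limit is the same when $z(s)$ is the infimum of the $z$ with $\operatorname{cover}_k(z)\le n^s$.

*Proof:* For each small $\eta>0$, Theorem 8 places $z(s)$ between $z_{k+s+\eta}$ and $z_{k+s-\eta}$ with high probability. Compare this with (20), and note that $t_\alpha$ is proportional to $\alpha^2$. Q.E.D.

The cases $k=0$ and $k=1$ are the two duals of [15]. For programs satisfying (A1)–(A3), passing from the second conjugate to the second quasi-conjugate at every node reduces the smallest tree from $n^{m+o(1)}$ leaves to $n^{m-1+o(1)}$. Our proofs do not cover $m$ growing with $n$, branching on general disjunctions, or substantially more than $R$ rounds of cuts.
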